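# The exact step size threshold of the primal power affine scaling method

Claude

*Autonomous unpublished manuscript*

We study Saigal's primal power affine scaling method, with any power $r>1/2$, on linear programs that have an interior point, an optimal solution and a non-constant objective. No non-degeneracy is assumed. We show that a constant step size, or more generally a periodic sequence of step sizes in $(0,1)$, solves every such program if and only if no step exceeds $2/(2r+1)$. Up to and including this value, the primal sequence converges to the relative interior of the optimal face, and the dual sequence converges to the power center. If one step of the period is larger, there is a bounded linear program with integer data on which the method converges to a non-optimal vertex. It does so from a whole neighborhood of the analytic center, and under all small perturbations of the steps. Non-periodic rules can pass the threshold: steps bounded away from 1 give an optimal primal limit whenever they include runs of steps at most $2/(2r+1)$ with arbitrarily large sums.

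**Keywords:** Linear programming, affine scaling methods, degeneracy, power center, step size threshold, periodic orbits.

## 1. Introduction

Let $A$ be an $m\times n$ matrix. Our subject is the linear program

$$\text{minimize } c^Tx,\qquad Ax=b,\quad x\ge 0, \tag{1}$$

together with its dual

$$\text{maximize } b^Ty,\qquad A^Ty+s=c,\quad s\ge 0. \tag{2}$$

Three hypotheses are in force throughout.

**ASSUMPTION 1.** Some feasible point of (1) is strictly positive.

**ASSUMPTION 2.** $c^Tx$ takes more than one value on the feasible region.

**ASSUMPTION 3.** The rows of $A$ are linearly independent.

The affine scaling method is due to Dikin [3]. In its long-step form it moves a fraction $\alpha$, the step size, of the way to the boundary. Tsuchiya and Muramatsu [12] proved primal and dual convergence to optimality for $\alpha\le 2/3$, without non-degeneracy. Hall and Vanderbei [5] showed that the dual estimates can oscillate for every larger $\alpha$. The primal limit stays optimal for slightly larger steps, by a margin that depends on the problem; see Saigal [7]. Mascarenhas [6] found a non-optimal limit for $\alpha=0.999$, and Terlaky and Tsuchiya [10] found one for every $\alpha$ above about $0.91$.

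Saigal [8] introduced the power method, which scales by $X^r$ instead of $X$, for $r>1/2$. For $r>1$ he proved convergence to the relative interior of the optimal primal face and to the power center of the optimal dual face, provided that the constant step satisfies

$$\frac{\alpha}{(1-\alpha)^{2r}}<\frac{2}{2r-1}.$$

He also gave a variable step rule, which solves a nonlinear equation at each iteration, and whose steps tend to a limit strictly below

$$\alpha^*=\frac{2}{2r+1}.$$

For $1/2<r<1$, in a different parametrization, Barbara [1] obtained the corresponding convergence for $\alpha<2/3$.

We prove three results for every $r>1/2$. The first two assume that the method does not stop and that its objective values are bounded below, as happens when (1) has an optimal solution.

1. The primal and dual convergence of [8] holds for all steps in $(0,1)$ with $\sum\alpha_k=\infty$ and $\limsup\alpha_k\le\alpha^*$ (theorem 8). In particular, the constant step $\alpha^*$ is allowed.
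2. The primal limit is still optimal if the steps are bounded away from 1 and include runs of steps at most $\alpha^*$ with arbitrarily large sums (corollary 9). Thus $0.99$ may be used on a set of iterations of density one.
3. Every periodic sequence of steps in $(0,1)$ with a term above $\alpha^*$ fails on some bounded linear program (theorem 14). The primal limit is non-optimal for all starting points near the analytic center and all nearby step sequences.

Hence $\alpha^*$ is the exact threshold for constant steps and for periodic steps. Table 1 compares it with the earlier bounds for constant steps. For $r=1$ and a constant step, the first result is that of [12].

**Table 1**

| $r$ | 0.6 | 0.75 | 1.5 | 2 | 4 |
|---|---|---|---|---|---|
| bound of [1] or [8] | 0.667 | 0.667 | 0.318 | 0.232 | 0.111 |
| exact threshold $\alpha^*$ | 0.909 | 0.800 | 0.500 | 0.400 | 0.222 |

The normalization of the iterates, the merit function and the power center come from [8], which adapts the local potential function analysis used in [12]. Our convergence proof adds to these a sharp inequality for the merit function and a compactness argument. In the counterexample, the alternating motion that appears at the threshold is the phenomenon found in [5]. The study of failure through the projected dynamics of a homogeneous problem follows [10]. Moving the analytic center by repeating constraints is a device of Deza et al. [2].

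Section 2 states the method and its basic properties. Section 3 proves convergence, section 4 constructs the counterexamples, and section 5 has concluding remarks.

As in [8], $\phi(v)=\max_j v_j$, $e$ is the vector of ones, $v_N$ is a subvector, and $X_k$ is the diagonal matrix of $x^k$. We write

$$p=2r>1,\qquad \alpha^*=\frac{2}{p+1},\qquad \mathcal S=\{c-A^Ty: y\in\mathbb R^m\}.$$

## 2. The primal power affine scaling method

Fix step sizes $\alpha_k\in(0,1)$.

**Step 0.** Take a feasible $x^0>0$ and put $k=0$.

**Step 1.** Compute
$$y^k=(AX_k^pA^T)^{-1}AX_k^pc,\qquad s^k=c-A^Ty^k,\qquad d^k=X_k^ps^k.$$
If $s^k\le0$, stop.

**Step 2.** Put
$$x^{k+1}=x^k-\alpha_k\frac{d^k}{\phi(X_k^{-1}d^k)},$$
increase $k$ by one, and return to step 1.

We omit the test of [8] that ends the method at an optimum when $s^k$ has a single non-zero component.

Assumption 2 gives $0\notin\mathcal S$. From the definitions, $Ad^k=0$, $x^{k+1}\ge(1-\alpha_k)x^k$, and

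$$c^Td^k=(s^k)^Td^k=\min_{s\in\mathcal S}\sum_j (x_j^k)^ps_j^2>0. \tag{3}$$

So the objective decreases strictly, and a stop in step 1 shows that (1) is unbounded. In particular, the following assumption holds whenever (1) has an optimal solution.

**ASSUMPTION 4.** The method does not stop, and $\inf_k c^Tx^k>-\infty$.

We use one known result on scaled projections.

**THEOREM 1** (Dikin [4]; see also [9, 13]). *If $M$ has full row rank, the matrices $(MDM^T)^{-1}MD$, with $D$ a positive diagonal matrix, form a bounded set.*

The next lemma is also known; compare Tseng and Luo [11] and [8].

**LEMMA 2.** *Under assumptions 1–4, $x^k$ converges to a point $x^*$. Put $g_k=c^Tx^k-c^Tx^*>0$. There is a $C\ge1$, depending only on $A$ and $c$, such that*
$$\|s^k\|\le C,\qquad \|d^k\|\le C\,c^Td^k,\qquad \|x^k-x^*\|\le Cg_k .$$

*Proof.* The first bound follows from theorem 1 with $M=A$. Next let $M$ be $A$ with the row $c^T$ appended, and let $D=X_k^p$. This $M$ has full row rank. The vector $d^k$ lies in the range of $DM^T$, and $Md^k=(c^Td^k)e_{m+1}$, where $e_{m+1}$ is the last unit vector. Hence
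$$d^k=(c^Td^k)\,DM^T(MDM^T)^{-1}e_{m+1},$$
and theorem 1 gives the second bound. It follows that $\|x^{k+1}-x^k\|\le C(c^Tx^k-c^Tx^{k+1})$. Summation gives convergence and the third bound. $\square$

Let $B=\{j:x_j^*>0\}$, $N=\{j:x_j^*=0\}$ and $\mathcal S_0=\{s\in\mathcal S:s_B=0\}$.

If $\sum\alpha_k<\infty$, then $x^*\ge\prod_k(1-\alpha_k)\,x^0>0$, and $x^*$ is not optimal. So divergence of this sum is necessary for optimality.

**LEMMA 3.** *If assumptions 1–4 hold and $\sum\alpha_k=\infty$, then $N\neq\emptyset$, $\|d^k\|=O(g_k^p)$ and $s_B^k\to0$.*

*Proof.* The numbers $g_k-g_{k+1}=\alpha_kc^Td^k/\phi(X_k^{p-1}s^k)$ are summable, and their denominators are positive and bounded. Thus $c^Td^k\to0$ along a subsequence. By (3), a cluster point $\bar s$ of $s^k$ along this subsequence lies in $\mathcal S_0$. Since $\bar s\ne0$, the set $N$ is not empty. By (3) and lemma 2, for all $k$,
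$$\|d^k\|\le C\sum_{j\in N}(x_j^k)^p\bar s_j^2=O(g_k^p).$$
Finally, $s_j^k=d_j^k/(x_j^k)^p\to0$ for $j\in B$. $\square$

## 3. Optimality up to the threshold

Throughout this section, assumptions 1–4 hold, $\sum\alpha_k=\infty$, and $\alpha_k\le\bar\alpha<1$ for all $k$. A *constant* is a number depending only on $A$, $c$, $r$ and $\bar\alpha$. The meaning of "large $k$" may depend on the sequence.

### 3.1. THE NORMALIZED SEQUENCES

Define
$$v^k=\frac{x_N^k}{g_k},\qquad \kappa_k=\frac{c^Td^k}{g_k^p},\qquad z^k=\frac{g_kX_k^{-1}d^k}{c^Td^k},\qquad w^k=e-z_N^k,$$
$$\beta_k=1-\frac{g_{k+1}}{g_k}\in(0,1),\qquad \theta_k=\frac{\beta_k}{1-\beta_k}.$$
Step 2 reads $x_j^{k+1}=x_j^k(1-\beta_kz_j^k)$, and

$$\beta_k\phi(z^k)=\alpha_k,\qquad z_j^k=\frac{(v_j^k)^{p-1}s_j^k}{\kappa_k},\qquad v_j^{k+1}=v_j^k(1+\theta_kw_j^k)\quad(j\in N). \tag{4}$$

Lemma 2 gives $\|v^k\|\le C$ and $z_B^k\to0$. Since $g_k\to0$, we have $\sum\theta_k\ge\sum\beta_k=\infty$.

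**LEMMA 4.** *There is a constant $\rho\in(0,1)$ such that, for all large $k$,*
$$\rho\le\kappa_k\le\frac1\rho,\qquad \rho e\le v^k\le \frac{e}{\rho},\qquad \|z^k\|_\infty\le\frac1\rho,\qquad \beta_k\le1-\rho .$$
*Moreover,*
$$\sum_{j\in N}(v_j^k)^{2-p}\,w_j^k(1-w_j^k)\to0. \tag{5}$$

*Proof.* We have $g_k=(s^k)^T(x^k-x^*)$. Lemmas 2 and 3 therefore give

$$(s_N^k)^Tv^k\to1,\qquad 0\le\kappa_k-\sum_{j\in N}(v_j^k)^p(s_j^k)^2=\frac{(s_B^k)^Td_B^k}{g_k^p}\to0. \tag{6}$$

For large $k$, some $j\in N$ has $v_j^ks_j^k\ge1/(2n)$. Both factors are at most $C$, so both are at least $1/(2nC)$. Thus
$$\underline\kappa:=(2nC)^{-p-2}\le\kappa_k\le nC^{p+2}+1,$$
and (4) bounds $z^k$. The sum in (5) equals
$$\frac{(s_N^k)^Tv^k}{\kappa_k}-\frac{1}{\kappa_k^2}\sum_{j\in N}(v_j^k)^p(s_j^k)^2,$$
which tends to zero by (6).

Put $\nu=(\underline\kappa/2C)^{1/(p-1)}$. For large $k$, $v_j^k\le\nu$ implies $w_j^k\ge1/2$, and so $v_j^{k+1}\ge(1+\theta_k/2)v_j^k$. As $\sum\theta_k=\infty$, each $v_j^k$ exceeds $\nu$ for arbitrarily large $k$. Also $v_j^{k+1}\ge(1-\bar\alpha)v_j^k$ always. Hence $v_j^k\ge(1-\bar\alpha)\nu$ for all large $k$.

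Lastly, for $j\in N$,
$$1-\beta_k=\frac{g_{k+1}}{g_k}\ge\frac{x_j^{k+1}}{Cg_k}\ge\frac{(1-\bar\alpha)v_j^k}{C}.\qquad\square$$

### 3.2. THE MERIT FUNCTION

Let $f(t)=t^{2-p}/(p-2)$ if $p\neq2$, and $f(t)=-\log t$ if $p=2$. The function $F(v)=\sum_{j\in N}f(v_j)$ is strictly convex for $v>0$. With $\theta=\beta/(1-\beta)$, define
$$\Delta(v,w,\beta)=-\sum_{j\in N}v_j^{2-p}w_j\int_0^1(1+\tau\theta w_j)^{1-p}\,d\tau .$$
Since $1+\theta w_j=(1-\beta(1-w_j))/(1-\beta)$, the function $\Delta$ is continuous where $v>0$, $0\le\beta<1$ and $\beta\phi(e-w)<1$. From (4) and $f'(t)=-t^{1-p}$,

$$F(v^{k+1})-F(v^k)=\theta_k\,\Delta(v^k,w^k,\beta_k). \tag{7}$$

The value $\alpha^*$ enters through the next inequality.

**PROPOSITION 5.** *Let $v>0$, $w\ne0$ and $0\le\beta<1$ satisfy*
$$\sum_jv_j^{2-p}w_j(1-w_j)=0,\qquad \beta\phi(e-w)\le\alpha^*.$$
*Then $\Delta(v,w,\beta)<0$.*

*Proof.* The claim is clear if $w\ge0$. If $\beta=0$, then $\Delta=-\sum_j v_j^{2-p}w_j^2<0$. In the remaining case, $t=\theta\phi(-w)$ is positive, and
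$$1-t=(1-\beta\phi(e-w))(1+\theta)\ge(1-\alpha^*)(1+\theta).$$
Therefore

$$0<t<1,\qquad \theta\le\frac{\alpha^*-t}{1-\alpha^*}. \tag{8}$$

For $u<1$, let
$$H(u)=(p-1)\int_0^1(1-\tau)(1-\tau u)^{-p}\,d\tau .$$
This function is positive and increasing. Integration by parts gives $\int_0^1(1-\tau u)^{1-p}d\tau=1+uH(u)$. Using the first hypothesis and $-\theta w_j\le t$, we obtain
$$\Delta=\sum_jv_j^{2-p}w_j^2\,\bigl(\theta H(-\theta w_j)-1\bigr)\le(\theta H(t)-1)\sum_jv_j^{2-p}w_j^2 .$$
By (8), it suffices to show that $(\alpha^*-t)H(t)<1-\alpha^*$.

The binomial series gives $H(t)=\sum_{i\ge0}a_it^i$, with
$$a_0=\frac{p-1}{2},\qquad \frac{a_i}{a_{i-1}}=\frac{p+i-1}{i+2}.$$
Here $\alpha^*a_0=1-\alpha^*$. For $i\ge1$ we have $\alpha^*a_i<a_{i-1}$, because
$$(p+1)(i+2)-2(p+i-1)=(p-1)i+4>0.$$
Hence
$$(\alpha^*-t)H(t)=1-\alpha^*+\sum_{i\ge1}(\alpha^*a_i-a_{i-1})t^i<1-\alpha^*.\qquad\square$$

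**COROLLARY 6.** *For each $\delta>0$ there is an $\varepsilon>0$, depending only on $\delta,A,c,r,\bar\alpha$, with the following property. For all large $k$, if $\|w^k\|_\infty\ge\delta$ and $\alpha_k\le\alpha^*+\varepsilon$, then*
$$F(v^{k+1})\le F(v^k)-\varepsilon\theta_k .$$

*Proof.* Consider the compact set of triples $(v,w,\beta)$ with
$$\rho e\le v\le e/\rho,\quad \delta\le\|w\|_\infty\le1+1/\rho,\quad 0\le\beta\le1-\rho,\quad \beta\phi(e-w)\le\bar\alpha .$$
By proposition 5, the continuous function
$$\max\Bigl\{-\Delta(v,w,\beta),\ \Bigl|\sum_jv_j^{2-p}w_j(1-w_j)\Bigr|,\ \beta\phi(e-w)-\alpha^*\Bigr\}$$
is positive on this set. It therefore exceeds some $\varepsilon>0$ there, and one $\varepsilon$ serves for all of the finitely many possible sets $N$.

For the large $k$ in the statement, $(v^k,w^k,\beta_k)$ lies in this set by (4) and lemma 4. The second and third entries of the maximum are at most $\varepsilon$, by (5) and (4). So $\Delta<-\varepsilon$, and (7) applies. $\square$

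### 3.3. CONVERGENCE TO OPTIMALITY

A *run* is a finite set of consecutive iterations. Its *sum* is the sum of its step sizes.

**THEOREM 7.** *Let $r>1/2$, let assumptions 1–4 hold, and let $\alpha_k\le\bar\alpha<1$. There are $\varepsilon,L>0$, depending only on $A,c,r,\bar\alpha$, such that the following holds. If there are infinitely many disjoint runs, each with sum at least $L$ and with all steps at most $\alpha^*+\varepsilon$, then $x^*$ lies in the relative interior of the optimal face of (1).*

*Proof.* Take $\varepsilon$ from corollary 6 with $\delta=1/2$. Choose $L$ so that $\varepsilon\rho L>n(f(\rho)-f(1/\rho))$. The right-hand side bounds the oscillation of $F$ on the box $\rho e\le v\le e/\rho$.

For large $k$ we have $\theta_k\ge\beta_k\ge\rho\alpha_k$. If $\|w^k\|_\infty\ge1/2$ throughout one of the late runs, then $F$ would fall by at least $\varepsilon\rho L$ during that run, which is impossible. So $z_N^k>e/2$ infinitely often. At such large $k$,
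$$s_j^k=\kappa_kz_j^k(v_j^k)^{1-p}\ge\rho^p/2\qquad(j\in N).$$
Thus some cluster point $\hat s$ of $\{s^k\}$ has $\hat s_B=0$ and $\hat s_N>0$. By complementary slackness, the optimal face consists of the feasible points with $x_N=0$. Since $x_B^*>0$, the point $x^*$ is in its relative interior. $\square$

In this situation, the optimal dual face is $\{s\in\mathcal S_0:s_N\ge0\}$. Let $\chi$ be a primitive of $t^{-1/(p-1)}$ on $t>0$. The *power center* of this face is the maximizer of the strictly concave function $\sum_{j\in N}\chi(s_j)$ over its points with $s_N>0$. For $r>1$ this is the definition in [8], and for $r=1$ it is the analytic center.

We can now prove the main convergence theorem.

**THEOREM 8.** *Let $r>1/2$ and let assumptions 1–4 hold. Suppose that $\alpha_k\in(0,1)$ and*
$$\sum_k\alpha_k=\infty,\qquad \limsup_{k\to\infty}\alpha_k\le\frac{2}{2r+1}.$$
*Then*

1. *$x^k$ converges to a point in the relative interior of the optimal primal face;*
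2. *$(y^k,s^k)$ converges to the power center of the optimal dual face;*
3. *$g_{k+1}/g_k=1-(1+o(1))\alpha_k$.*

*Proof.* We have $\sup_k\alpha_k<1$, so part 1 follows from theorem 7. Since $F(v^k)$ is bounded and $\sum\theta_k=\infty$, corollary 6 gives $\liminf\|w^k\|_\infty=0$.

The affine space $\mathcal V=\{x_N:Ax=0,\ c^Tx=1\}$ contains every $v^k$, as one sees by taking $x=(x^k-x^*)/g_k$. Also

$$s_N^Tv=1\qquad\text{for all } s\in\mathcal S_0,\ v\in\mathcal V. \tag{9}$$

Take any subsequence on which $w^k\to0$ and $(v^k,s^k,\kappa_k)$ converges, say to $(v^*,s^*,\kappa^*)$. Then $v^*>0$, $s^*\in\mathcal S_0$, and (4) gives
$$s_j^*=\kappa^*(v_j^*)^{1-p}>0\qquad(j\in N).$$
So $\nabla F(v^*)$ is a multiple of $s_N^*$, and the gradient of $\sum_{j\in N}\chi(s_j)$ at $s_N^*$ is a multiple of $v^*$. By (9), $v^*$ is the unique minimizer of $F$ over the positive points of $\mathcal V$, and $s^*$ is the power center. In particular, $v^*$ does not depend on the subsequence. Since $\theta_k$ is bounded, $v^{k+1}\to v^*$ along the subsequence as well.

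Let $\gamma>0$. By the preceding paragraph, there is a $\delta>0$ such that, for large $k$,
$$\|w^k\|_\infty<\delta\quad\Longrightarrow\quad F(v^{k+1})\le F(v^*)+\gamma .$$
Such $k$ occur infinitely often. At every other large $k$, $F$ decreases by corollary 6. Hence $\limsup F(v^k)\le F(v^*)+\gamma$. As $\gamma$ is arbitrary, lemma 4 and the uniqueness of the minimizer give $v^k\to v^*$.

By (3), for every $s\in\mathcal S_0$,
$$\sum_{j\in N}(v_j^k)^p(s_j^k)^2\le\sum_{j\in N}(v_j^k)^ps_j^2 .$$
Each cluster point of the bounded sequence $\{s^k\}$ therefore minimizes the strictly convex function $\sum_{j\in N}(v_j^*)^ps_j^2$ on $\mathcal S_0$. Thus $s^k\to s^*$, and $y^k$ converges by assumption 3. This proves part 2.

Now (6) and (4) show that $z_N^k$ converges, and its limit must be $e$. So $\beta_k/\alpha_k=1/\phi(z^k)\to1$, which is part 3. $\square$

**COROLLARY 9.** *Let $r>1/2$ and $\sup_k\alpha_k<1$. Suppose there are runs with arbitrarily large sums whose steps are all at most $\alpha^*$. Then, whenever assumptions 1–4 hold, $x^k$ converges to a point in the relative interior of the optimal face.*

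*Proof.* Deleting the first $k$ iterations lowers the sum of a run by at most $k$. So the hypothesis of theorem 7 holds for every $L$. $\square$

For example, one may take $\alpha_k=\alpha^*$ when $2^i\le k<2^i+i$ for some $i$, and $\alpha_k=0.99$ otherwise. By the Borel–Cantelli lemma, the corollary also applies almost surely to independent, identically distributed steps in $(0,\bar\alpha]$ with $\Pr(\alpha_k\le\alpha^*)>0$.

## 4. Non-optimality beyond the threshold

In this section, $\{\alpha_k\}\subset(0,1)$ has period $P\ge1$, and $\alpha_{k_0}>\alpha^*$ for some $k_0$. The auxiliary symbols are independent of those of section 3.

We first construct an attracting cycle for a model system. A scalar $\xi$ acts as a clock and drives $T$ positive variables $\eta_j$, each of which makes one large jump per cycle. We then show that the model is a limit of the method on cones that contain a ray of negative cost. Finally we truncate such a cone.

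### 4.1. A MODEL SYSTEM

For $|\xi|<1$ and $|t|\le1$, put
$$\mu(\xi)=\frac{(1+\xi)^p+(1-\xi)^p}{4},\qquad \psi(\xi)=\frac{(1+\xi)^p-(1-\xi)^p}{(1+\xi)^p+(1-\xi)^p},$$
$$\sigma(t,\xi)=\frac{1+t\psi(\xi)}{(1+t\xi)^p},\qquad M(\xi)=\max_{|t|\le1}\frac{1+t\psi(\xi)}{1+t\xi}.$$
We have $\psi(\xi)=p\xi+O(\xi^3)$. Also $\psi(\xi)\ne\xi$ for $\xi\neq0$, since
$$\frac{1+\psi(\xi)}{1-\psi(\xi)}=\Bigl(\frac{1+\xi}{1-\xi}\Bigr)^p.$$
The quotient defining $M$ is monotone in $t$, so its maximum is attained at $t=1$ or $t=-1$. Clearly $M\ge1$ and $M(0)=1$.

Call a function $\pi:(-1,1)\to\mathbb R^T$ *admissible* if

$$\pi(\xi)=-\frac{\hat u}{\mu(\xi)}-\sum_{i=1}^{2T}\sigma(t_i,\xi)\,a^i,\qquad \hat u=\frac{u}{\|u\|^2}, \tag{10}$$

where $u>0$, $|t_i|<1$ and $u^Ta^i=0$. Given $\pi$, define a continuous map $\Psi_k(\xi,\eta)=(\xi^+,\eta^+)$, for $|\xi|<1$ and $\eta>0$, by

$$\xi^+=\frac{\xi-\beta\psi(\xi)}{1-\beta},\qquad \eta_j^+=\frac{\eta_j-\beta\eta_j^p\pi_j(\xi)}{1-\beta},\qquad \beta=\frac{\alpha_k}{\max\{M(\xi),\ \max_j\eta_j^{p-1}\pi_j(\xi)\}}. \tag{11}$$

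Note that $0<\beta\le\alpha_k$. Below, the index $j$ is read modulo $T$.

**LEMMA 10.** *There are a multiple $T>P+1$ of $P$, a vector $u>0$ in $\mathbb R^T$, and sequences $\xi_k$, $\beta_k$, $\eta_j(k)>0$ and $\delta_j(k)$, of period $T$ in $k$, such that:*

1. *$\xi_0,\dots,\xi_{T-1}$ are distinct non-zero points of $(-1,1)$, and $0<\beta_kM(\xi_k)<\alpha_k$;*
2. *$\xi_{k+1}=\dfrac{\xi_k-\beta_k\psi(\xi_k)}{1-\beta_k}$ and $\eta_j(k+1)=\dfrac{1-\delta_j(k)}{1-\beta_k}\,\eta_j(k)$;*
3. *$\delta_j(k)\le\alpha_k$, with equality exactly when $k\equiv j+P+1\pmod T$;*
4. *for each $j$, $\delta_j(k)=1/p$ for some $k\in\{j+1,\dots,j+P\}$;*
5. *$\sum_ju_j\,\delta_j(k)\,\eta_j(k)^{1-p}=-\beta_k/\mu(\xi_k)$ for every $k$.*

*Proof.* Call $k$ *marked* if $k\equiv k_0\pmod P$. Fix $\alpha^*<\bar\beta<\gamma<\alpha_{k_0}$. Take a multiple $T$ of $2P$ so large that

$$(1-\bar\beta)^2\Bigl(\frac{1-\bar\beta}{1-\gamma}\Bigr)^{T/P-3}>T+1. \tag{12}$$

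In particular $T>3P$.

*The clock.* For $0<\epsilon<1$, put $\nu_k=-(1-\epsilon)^{1-P}$ if $k$ is marked, and $\nu_k=1-\epsilon$ otherwise. For any $\xi_0\ne0$, the sequence $\xi_{k+1}=\nu_k\xi_k$ has period $2P$. Define

$$\beta_k=\frac{\xi_k-\xi_{k+1}}{\psi(\xi_k)-\xi_{k+1}}, \tag{13}$$

which gives the first relation in part 2. As $\xi_0\to0$, we have $M(\xi_k)\to1$ and $\beta_k\to(1-\nu_k)/(p-\nu_k)>0$. As $\epsilon\to0$, this last quotient tends to $\alpha^*$ for marked $k$, and to $0$ for the others. Choosing first $\epsilon$ and then $\xi_0$ small, we obtain
$$0<\beta_k<\bar\beta,\qquad \beta_kM(\xi_k)<\alpha_k .$$
Perturb $\xi_0,\dots,\xi_{T-1}$ slightly to make them distinct, extend them with period $T$, and recompute $\beta_k$ from (13). The strict inequalities persist, so part 1 holds.

*The driven variables.* For $k=j+1,\dots,j+T-1$, define
$$\delta_j(k)=\begin{cases}1/p&\text{if $k$ is the marked index among } j+1,\dots,j+P,\\ \alpha_k&\text{if } k=j+P+1,\\ \gamma&\text{for the other marked } k,\\ \beta_k&\text{for the other unmarked } k.\end{cases}$$
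Determine $\delta_j(j)$ by
$$1-\delta_j(j)=(1-\beta_j)\prod_{k=j+1}^{j+T-1}\frac{1-\beta_k}{1-\delta_j(k)} .$$
Put $\eta_j(j)=1$, and define $\eta_j(k)$ by part 2. The choice of $\delta_j(j)$ makes this sequence periodic.

In the product, the factor from the first case is at least $1-\bar\beta$. At least $T/P-3$ factors are at least $(1-\bar\beta)/(1-\gamma)$, and the rest are at least 1. So (12) gives $\delta_j(j)<-T$. Since $1/p<\alpha^*$, parts 3 and 4 hold.

Moreover, $\eta_j(k)\ge1$ for all $k$. Indeed, $\eta_j$ rises above 1 at step $j$ and stays constant until the step of the first case. After that step it is non-increasing until it returns to 1.

*The vector $u$.* The matrix $Q_{kj}=\delta_j(k)\eta_j(k)^{1-p}$ has diagonal entries below $-T$ and all other entries in $(0,1)$. Write $-Q=D-R$, where $D$ is the diagonal part of $-Q$. Then $D^{-1}R$ is non-negative with row sums below 1, and so
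$$(-Q)^{-1}=\sum_{i\ge0}(D^{-1}R)^iD^{-1}$$
maps positive vectors to positive vectors. Let $u$ be the image of $(\beta_k/\mu(\xi_k))_k$. This gives part 5. $\square$

The next lemma lets us prescribe the values and derivatives of $\pi$ along the cycle.

**LEMMA 11.** *Let $u$ and $\xi_k$ be as in lemma 10. For $0\le k<T$, let $Y_k,Y_k'\in\mathbb R^T$ satisfy*
$$u^TY_k=-\frac1{\mu(\xi_k)},\qquad u^TY_k'=-\Bigl(\frac1\mu\Bigr)'(\xi_k).$$
*Then some admissible $\pi$, with this $u$, has $\pi(\xi_k)=Y_k$ and $\pi'(\xi_k)=Y_k'$ for all $k$.*

*Proof.* We claim that the $2T$ functions $\sigma(t,\xi_k)$ and $\partial_\xi\sigma(t,\xi_k)$ of $t\in(-1,1)$ are linearly independent. They continue analytically to the upper half plane, and so does any linear relation among them.

Let $t\to-1/\xi_k$ in that half plane. The functions with an index other than $k$ remain bounded. Since $1+t\psi(\xi_k)\to1-\psi(\xi_k)/\xi_k\ne0$, the two functions of index $k$ have the exact orders $|1+t\xi_k|^{-p}$ and $|1+t\xi_k|^{-p-1}$. Both of their coefficients in the relation must vanish, which proves the claim.

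Hence there are $t_1,\dots,t_{2T}\in(-1,1)$ at which the matrix of values of these functions is non-singular. By (10), the interpolation conditions are then a non-singular linear system for $a^1,\dots,a^{2T}$, with scalar coefficients. Its right-hand sides are
$$-Y_k-\frac{\hat u}{\mu(\xi_k)}\qquad\text{and}\qquad -Y_k'-\Bigl(\frac1\mu\Bigr)'(\xi_k)\,\hat u .$$
They are orthogonal to $u$, and so each $a^i$ is too. $\square$

**PROPOSITION 12.** *There are an admissible $\pi$ and compact sets $U_k=U_{k+T}$ in $\{|\xi|<1,\ \eta>0\}$, with non-empty interiors, such that $\Psi_k(U_k)\subset\operatorname{int}U_{k+1}$ for all $k$.*

*Proof.* Prescribe the values
$$\pi_j(\xi_k)=\delta_j(k)\,\eta_j(k)^{1-p}/\beta_k .$$
They meet the first condition of lemma 11, by part 5 of lemma 10.

At step $k$, write $J=k-P-1$. By parts 1 and 3 of lemma 10, the maximum in (11) at the point $(\xi_k,\eta(k))$ is attained only by the term of index $J$. Near that point, $\Psi_k$ is therefore smooth, with
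$$\beta=\frac{\alpha_k}{\eta_J^{p-1}\pi_J(\xi)}.$$
At the point itself, $\beta=\beta_k$. So $\Psi_k(\xi_k,\eta(k))=(\xi_{k+1},\eta(k+1))$.

We now choose the derivatives $\pi'(\xi_k)$. Denote first variations along the cycle by dots. Differentiating (11) gives

$$\begin{aligned}
\dot\xi_{k+1}&=R_k\dot\xi_k+S_k\dot\beta_k,\\
\dot\eta_j(k+1)&=\lambda_j(k)\dot\eta_j(k)-\frac{\beta_k\eta_j(k)^p}{1-\beta_k}\pi_j'(\xi_k)\dot\xi_k+E_j(k)\dot\beta_k,\\
\dot\beta_k&=-\beta_k\Bigl((p-1)\frac{\dot\eta_J(k)}{\eta_J(k)}+\frac{\pi_J'(\xi_k)}{\pi_J(\xi_k)}\dot\xi_k\Bigr),
\end{aligned} \tag{14}$$

where
$$R_k=\frac{1-\beta_k\psi'(\xi_k)}{1-\beta_k},\qquad S_k=\frac{\xi_k-\psi(\xi_k)}{(1-\beta_k)^2}\ne0,$$
$$\lambda_j(k)=\frac{1-p\delta_j(k)}{1-\beta_k},\qquad E_j(k)=\frac{\eta_j(k)-\eta_j(k)^p\pi_j(\xi_k)}{(1-\beta_k)^2}.$$
None of these four coefficients involves $\pi'$. Put
$$\omega_j(k)=\dot\eta_j(k)-\frac{E_j(k-1)}{S_{k-1}}\dot\xi_k .$$
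Eliminate $\dot\beta_k$ from the second equation of (14) by means of the first, and from the first by means of the third. The result is

$$\begin{aligned}
\omega_j(k+1)&=\lambda_j(k)\omega_j(k)+\Gamma_j(k)\dot\xi_k,\\
\dot\xi_{k+1}&=\Lambda_k\dot\xi_k-\frac{(p-1)\beta_kS_k}{\eta_J(k)}\omega_J(k),
\end{aligned} \tag{15}$$

with
$$\Gamma_j(k)=\frac{\lambda_j(k)E_j(k-1)}{S_{k-1}}-\frac{E_j(k)R_k}{S_k}-\frac{\beta_k\eta_j(k)^p}{1-\beta_k}\pi_j'(\xi_k),$$
$$\Lambda_k=R_k-\beta_kS_k\Bigl(\frac{(p-1)E_J(k-1)}{S_{k-1}\eta_J(k)}+\frac{\pi_J'(\xi_k)}{\pi_J(\xi_k)}\Bigr).$$
Since $J\not\equiv k\pmod T$, we can make the following choices for each $k$:

- choose $\pi_J'(\xi_k)$ so that $\Lambda_k=0$;
- for $j\not\equiv J,k$, choose $\pi_j'(\xi_k)$ so that $\Gamma_j(k)=0$;
- choose the remaining component $\pi_k'(\xi_k)$ to meet the second condition of lemma 11.

Lemma 11 supplies an admissible $\pi$ with these data.

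Start an arbitrary variation at time $k_1$, let $k\ge k_1+P$, and put $J=k-P-1$. At each of the steps $J+1,\dots,J+P$ we have $\Gamma_J=0$. At one of them $\lambda_J=0$, by part 4 of lemma 10. So $\omega_J(k)=0$, and (15) gives $\dot\xi_{k+1}=0$.

From time $k_1+P+1$ on, (15) thus reduces to $\omega_j(k+1)=\lambda_j(k)\omega_j(k)$. Every $\omega_j$ then vanishes within $T$ further steps. Consequently, any product of $T+P+1$ consecutive Jacobians $D\Psi_k$ along the cycle is zero.

Define norms, periodic in $k$, by the finite sums
$$\|z\|_k=\|z\|+\sum_{i\ge1}2^i\|D\Psi_{k+i-1}\cdots D\Psi_kz\|.$$
They satisfy $\|D\Psi_kz\|_{k+1}\le\frac12\|z\|_k$. Take for $U_k$ the closed $\|\cdot\|_k$-balls about $(\xi_k,\eta(k))$, with a common, sufficiently small radius. $\square$

### 4.2. A HOMOGENEOUS LINEAR PROGRAM

It is convenient to work in inequality form:
$$\text{minimize }\bar c^T\zeta,\qquad x=G\zeta+\tilde x\ge0,$$
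where $G$ has full column rank. To put this in the form (1), take $A$ of full row rank with null space equal to the range of $G$, put $b=A\tilde x$, and take $c$ with $G^Tc=\bar c$.

The direction $d=X^ps$ lies in the range of $G$, and $G^Ts=\bar c$. Hence $d=G\hat d$, where

$$G^TX^{-p}G\,\hat d=\bar c . \tag{16}$$

Step 2 replaces $\zeta$ by $\zeta-\alpha_k\hat d/\phi(X^{-1}G\hat d)$. Multiplying $\hat d$ by a positive number does not change this step.

**PROPOSITION 13.** *There are a rational matrix $G$ of full column rank $T+2$ and a rational vector $\bar c$ such that the problem of minimizing $\bar c^T\zeta$ subject to $G\zeta\ge0$ has these properties.*

1. *Some $\zeta$ satisfies $G\zeta>0$ and $\bar c^T\zeta<0$.*
2. *For each $k$ and each $(\xi,\eta)\in U_k$, the point $(1,\xi,\eta)$ is strictly feasible. The step of size $\alpha_k$ from it is defined, and leads to $(1-\beta)(1,\xi^+,\eta^+)$ with $0<\beta<1$ and $(\xi^+,\eta^+)\in\operatorname{int}U_{k+1}$.*

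*Proof.* Let $u,t_i,a^i$ be the data of the function $\pi$ in proposition 12. Write $\zeta=(h,\ell,q)$ with $q\in\mathbb R^T$. For a positive integer $K$, consider

$$\begin{array}{lll}
\text{minimize}& h-\hat u^Tq/K^2&\\
&h+\ell\ge0,\quad h-\ell\ge0&(K^2\text{ copies of each}),\\
&h+t_i\ell+(a^i)^Tq/K\ge0&(K\text{ copies for each } i=1,\dots,2T),\\
&q\ge0.&
\end{array}$$

The constraint matrix has full column rank. At $\zeta=(1,\xi,\eta)$, the slacks are
$$x_\pm=1\pm\xi,\qquad x_i=1+t_i\xi+(a^i)^T\eta/K,\qquad \eta_j .$$
For large $K$ they are positive on every $U_k$. Put $(d_h,d_\ell,d_q)=K^2\hat d$, and
$$D_\pm=d_h\pm d_\ell,\qquad D_i=d_h+t_id_\ell+(a^i)^Td_q/K.$$
System (16) becomes
$$\begin{aligned}
x_+^{-p}D_++x_-^{-p}D_-+K^{-1}\textstyle\sum_ix_i^{-p}D_i&=1,\\
x_+^{-p}D_+-x_-^{-p}D_-+K^{-1}\textstyle\sum_it_ix_i^{-p}D_i&=0,\\
\eta_j^{-p}(d_q)_j+\textstyle\sum_ia_j^i\,x_i^{-p}D_i&=-\hat u_j .
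\end{aligned}$$
Its coefficients are continuous in $(1/K,\xi,\eta)$, including at $1/K=0$. There the system is non-singular. The first two equations give $D_\pm=x_\pm^p/2$, and then (10) gives
$$d_h=\mu(\xi),\qquad d_\ell=\mu(\xi)\psi(\xi),\qquad (d_q)_j=\mu(\xi)\eta_j^p\pi_j(\xi).$$
The largest of the ratios $D_\pm/x_\pm$, $D_i/x_i$ and $(d_q)_j/\eta_j$ is then $\mu(\xi)$ times the maximum in (11).

So, as $K\to\infty$, the next iterate converges uniformly on $U_k$ to $(1-\beta)(1,\Psi_k(\xi,\eta))$, with $\beta$ as in (11). By proposition 12 and compactness, part 2 holds for large $K$. Fix such a $K$.

The point $(0,0,u)$ is feasible, because $u>0$ and $u^Ta^i=0$. Its cost is $-1/K^2$. Adding a small multiple of a strictly feasible point gives part 1.

Only finitely many compact sets $U_k$ are involved. Thus parts 1 and 2, and the rank condition, survive small changes of $(G,\bar c)$. We may therefore take these data rational. $\square$

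### 4.3. CONVERGENCE TO A NON-OPTIMAL VERTEX

The analytic center of a bounded feasible region is its point that maximizes $\sum_j\log x_j$.

**THEOREM 14.** *Let $r>1/2$, and let $\{\alpha_k\}\subset(0,1)$ be periodic with a term larger than $2/(2r+1)$. Then there are*

- *a problem (1) with integer data and a bounded feasible region, satisfying assumptions 1–3,*
- *a non-optimal vertex $\bar x$,*
- *a neighborhood $\Omega$ of the analytic center in the feasible region, and a number $\varepsilon>0$,*

*with the following property. For every $x^0\in\Omega$, and all step sizes $\alpha_k'$ with $|\alpha_k'-\alpha_k|\le\varepsilon$, the iterates converge to $\bar x$. Moreover, no cluster point of $\{(y^k,s^k)\}$ is dual feasible.*

*Proof.* Take $G$ and $\bar c$ from proposition 13, and let $G_1^T,\dots,G_{n_0}^T$ be the rows of $G$. Choose a rational point $\hat\zeta=(1,\hat\xi,\hat\eta)$ with $(\hat\xi,\hat\eta)\in\operatorname{int}U_0$. Put
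$$g=\sum_{i=1}^{n_0}\frac{G_i}{G_i^T\hat\zeta},$$
so that $g^T\hat\zeta=n_0$. Append $W$ copies of the constraint $1-g^T\zeta\ge0$.

Since $g^T\zeta>0$ whenever $G\zeta\ge0$ and $\zeta\ne0$, the feasible region is bounded. The origin is a vertex, and it is not optimal, by part 1 of proposition 13. Let $\bar x$ be its slack vector.

At $h\hat\zeta$, the gradient of the sum of the logarithms of the slacks is
$$\Bigl(\frac1h-\frac{W}{1-n_0h}\Bigr)g .$$
So the analytic center is $h_0\hat\zeta$, where $h_0=1/(W+n_0)$.

Now let $\zeta=h(1,\xi,\eta)$, with $0<h\le2h_0$ and $(\xi,\eta)\in U_k$. Multiply the matrix in (16) for the new problem by $h^p$. The result is the matrix of the homogeneous problem at $(1,\xi,\eta)$, plus
$$Wh^p(1-g^T\zeta)^{-p}gg^T .$$
This term is uniformly $O(W^{1-p})$, and it tends to zero because $p>1$.

Let $\tilde d$ solve the system with the scaled matrix and right-hand side $\bar c$, and use $h\tilde d$ as the direction. In the ratio test, the old constraints contribute $G_i^T\tilde d/G_i^T(1,\xi,\eta)$. These ratios converge uniformly to those of the homogeneous problem, whose maximum is positive and bounded away from zero on $U_k$. The new constraints contribute $-hg^T\tilde d/(1-g^T\zeta)$, which tends uniformly to zero.

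It follows that, as $W\to\infty$ and $\varepsilon\to0$, the next iterate divided by $h$ converges uniformly to the point in part 2 of proposition 13. By compactness, we can fix $W$, $\varepsilon$ and $\underline\beta>0$ so that the next iterate always has the form $h^+(1,\xi^+,\eta^+)$, with
$$0<h^+\le(1-\underline\beta)h,\qquad (\xi^+,\eta^+)\in U_{k+1}.$$
We also take $\varepsilon<\min_k\min\{\alpha_k,1-\alpha_k\}$.

Let $\Omega$ consist of the slack vectors of the points $h(1,\xi,\eta)$ with $0<h<2h_0$ and $(\xi,\eta)\in\operatorname{int}U_0$. This set is relatively open and contains the analytic center. For a start in $\Omega$, induction shows that $h$ decreases geometrically while $(\xi,\eta)$ stays bounded. Hence $\zeta\to0$, that is, $x^k\to\bar x$.

The standard form data can be chosen rational. Clearing denominators in $(A,b)$ and in $c$ does not change the primal iterates.

Finally, by lemma 3, every cluster point of $\{s^k\}$ is complementary to $\bar x$. A non-negative one would make $\bar x$ optimal. $\square$

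Theorems 8 and 14 together give the characterization.

**COROLLARY 15.** *Let $r>1/2$, and let $\{\alpha_k\}\subset(0,1)$ be constant or periodic. The following are equivalent.*

1. *$\alpha_k\le2/(2r+1)$ for all $k$.*
2. *On every problem that satisfies assumptions 1–3 and has an optimal solution, and from every interior starting point, the primal sequence converges to the relative interior of the optimal face and the dual sequence converges to the power center.*
3. *On every problem that satisfies assumptions 1–3 and has integer data and a bounded feasible region, the primal sequence started at the analytic center converges to an optimal solution.*

## 5. Concluding remarks

The number $2/(2r+1)$ appeared in [8] as a bound on the limit of a special variable step rule. It is in fact a valid constant step, and no constant or periodic rule can exceed it and still solve every problem. This remains true if one asks only for an optimal primal limit. Starting at the analytic center does not help, and neither does a small random perturbation of the starting point or of the steps.

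The program in theorem 14 depends on the step sequence, and theorem 7 shows that it must. A fixed program is solved by all constant steps slightly above $\alpha^*$. It is also solved by all periodic rules bounded by a given $\bar\alpha<1$ that contain a run of steps at most $\alpha^*$ with a large enough sum. We have made no attempt to keep the examples small.

We have not treated $r\le1/2$, or the accelerated method of [8], whose predictor steps tend to 1. We also leave open whether theorem 14 extends to all non-periodic sequences in which steps exceeding $\alpha^*$ by a fixed amount occur with bounded gaps.
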